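\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title[Rational approximations on the spectrum]{Best rational approximations to the resolvent of fractional powers: the role of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the spectrum of a positive definite self-adjoint operator $\mathcal L$ governs the least error $E_k$, in the operator norm, with which a rational function of degree $k$ approximates $(I+h\mathcal L^{\alpha})^{-1}$, $0<\alpha<1$. For an arbitrary spectrum we derive upper and lower bounds from one finite set of interpolation nodes. For self-similar spectra satisfying a density condition we compute the limit of $k^{-1/2}\ln(1/E_k)$. When the self-similar pattern has gaps, as for the Laplacian on the Sierpi\'nski gasket, this limit exceeds the value $2\pi\sqrt\alpha$ valid on a half-line. For regularly spaced eigenvalues $\mu_j$ we prove that $\ln^2E_k\sim4\pi^2\alpha k+\alpha^2\ln^2\mu_{2k}$. For polynomially separated eigenvalues obeying a Weyl law with a power remainder we find the asymptotic value of $E_k$, constant included.
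\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $\mathcal L$ on a Hilbert space $\mathcal H$, whose spectrum $\Sigma$ lies in $[c,+\infty)$ for some $c>0$. An implicit time step for a fractional diffusion equation requires the resolvent
\[
f(\mathcal L)=(I+h\mathcal L^{\alpha})^{-1},\qquad 0<\alpha<1,\quad h>0 .
\]
Replacing $f$ by a rational function of degree $k$ reduces this task to $k$ shifted inversions of $\mathcal L$. The least error attainable in this way is
\begin{equation}\label{Ek}
E_k=\inf_{\mathcal S}\|f(\mathcal L)-\mathcal S(\mathcal L)\|_{\mathcal H\to\mathcal H}
=\inf_{\mathcal S}\,\sup_{\lambda\in\Sigma}|f(\lambda)-\mathcal S(\lambda)| .
\end{equation}
Here $\mathcal S=p_k/q_k$, where $p_k,q_k$ are complex polynomials of degree at most $k$ and $q_k$ has no zero on $\Sigma$.

Aceto and Novati \cite{AN} take $\mathcal S=\mathcal R/(\mathcal R+h)$, with $\mathcal R$ a Pad\'e approximant of $\lambda^{-\alpha}$ at a tuned center. They assume that $\mathcal L$ has a compact inverse, but their analysis replaces $\Sigma$ by $[c,+\infty)$. When discussing rational Krylov methods, they observe that the distribution of the eigenvalues is thereby ignored. This paper asks what is lost in that replacement: how does $E_k$ depend on $\Sigma$?

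The root-exponential methods for fractional powers, such as \cite{BP,HLMM,DH}, are also analyzed on an interval. On a half-line the benchmark is Stahl's theorem \cite{St}: the best error for $t^{\alpha}$ on $[0,1]$ is asymptotic to $4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha k}}$. Through $\mathcal S=\mathcal R/(\mathcal R+h)$ it gives
\begin{equation}\label{stahl}
E_k\le(1+o(1))\,\frac{4^{1+\alpha}\sin(\alpha\pi)}{h\,c^{\alpha}}\,e^{-2\pi\sqrt{\alpha k}} .
\end{equation}
The best approximation on the eigenvalues of a matrix is defined in \cite[Eq.~(29)]{HLMM}, and is then set aside in favor of the interval. The closest earlier analyses are those of Beckermann and Gryson \cite{BGr} and of Beckermann and G\"uttel \cite{BG}. They use the constrained equilibrium problem of Rakhmanov \cite{Ra} to obtain $k$th root estimates for discrete Zolotarev problems and for the rational Arnoldi method, with $k$ proportional to the size of the matrix. Estimates on that scale cannot separate one root-exponential rate from another. We know of no published asymptotic formula for (\ref{Ek}) for a fixed operator with discrete spectrum.

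We first show that, for every $\Sigma$, one finite extremal subset of $\Sigma$ yields both an approximant and a lower bound (Theorem \ref{thA}). We then obtain three explicit laws, for fixed $\alpha$ and $h$ and for $k\to\infty$.

\begin{enumerate}
\item Let $\Sigma$ lie in a closed set $F=e^PF$, and let it fill $F$ in the sense of (\ref{dense}). Then $\ln(1/E_k)\sim2\sqrt{\alpha\Theta k}$ when the minimal energy $\Theta$ defined in (\ref{Theta}) is finite (Theorem \ref{thB}). Any gap in $F$ gives $\Theta>\pi^2$, so that the exponent in (\ref{stahl}) is improved. This happens for the Laplacian on the Sierpi\'nski gasket.

\item Let $\Sigma$ consist of points $\mu_1<\mu_2<\cdots$ tending to infinity, with $\ln\mu_{j+1}\sim\ln\mu_j$. If $\ln\mu_j\cdot\ln(\mu_{j+1}/\mu_j)$ has a limit in $[0,+\infty]$, then (Theorem \ref{thC})
\[
\ln^2E_k\sim4\pi^2\alpha k+\alpha^2\ln^2\mu_{2k}.
\]

\item Let $\mu_j\sim aj^p$ with a power remainder, and let the gaps $\mu_{j+1}-\mu_j$ be bounded below by a constant times a power of $j$. Then (\ref{stahl}) becomes an asymptotic equality once $c$ is replaced by
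\begin{equation}\label{ck}
c_k=a\left(\frac{2\,\Gamma(1/p)}{e\sqrt\pi\,\Gamma(1/p+1/2)}\sqrt{\alpha k}\right)^{p}
\end{equation}
(Theorem \ref{thD}). In particular the smallest eigenvalue drops out. The upper bound needs only $\liminf\mu_j/j^p\ge a$.
\end{enumerate}
All the upper bounds are attained by the approximants of \cite{AN}, with the single center replaced by several nodes.

Section \ref{sec2} introduces these approximants, and Section \ref{sec3} treats an arbitrary spectrum. Spectra with gaps and Weyl-type spectra are the subjects of Sections \ref{sec4} and \ref{sec5}. Section \ref{sec6} applies the results to specific operators.

\section{The rational approximation}\label{sec2}

For a finite collection $Z$ of positive nodes, repetitions allowed, put
\[
B_Z(\lambda)=\prod_{\tau\in Z}\frac{\lambda^{1/2}-\tau^{1/2}}{\lambda^{1/2}+\tau^{1/2}},\qquad
\omega_Z(\lambda)=\prod_{\tau\in Z}(\lambda-\tau).
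\]
Let $Z$ have $2n\ge2$ elements. We use Gonchar's classical description of the interpolants of a Markov function, see \cite[Section 2.1]{BBL}. The $(n-1,n)$ rational interpolant of $\lambda^{-\alpha}$ at $Z$ exists and has the form
\begin{equation}\label{R}
\mathcal R_Z(\lambda)=\sum_{j=1}^n\frac{\gamma_j}{\lambda+\eta_j},\qquad\gamma_j,\eta_j>0 .
\end{equation}
If $q_n$ is its denominator, then
\begin{equation}\label{gonchar}
\lambda^{-\alpha}-\mathcal R_Z(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\,\frac{\omega_Z(\lambda)}{q_n(\lambda)^2}\int_0^\infty\frac{q_n(-t)^2}{\omega_Z(-t)}\,\frac{t^{-\alpha}\,dt}{\lambda+t}.
\end{equation}
The integral has no zero in $\mathbb C\setminus(-\infty,0]$, so the zeros of the error in that domain are exactly the nodes.

Following \cite{AN} we set
\[
\mathcal S_Z=\frac{\mathcal R_Z}{\mathcal R_Z+h},\qquad r_Z=f-\mathcal S_Z,\qquad
w(\lambda)=f(\lambda)(1-f(\lambda))=\frac{h\lambda^\alpha}{(1+h\lambda^\alpha)^2}.
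\]
Since $\mathcal R_Z$ decreases between its poles, the equation $\mathcal R_Z=-h$ has $n$ simple negative roots, at which $\mathcal S_Z$ has residue $-h/\mathcal R_Z'>0$. Thus $\mathcal S_Z$ is again of the form (\ref{R}). On $(0,+\infty)$ it is decreasing with values in $(0,1)$, and $r_Z$ has the sign of $\omega_Z$.

The next result is a version of \cite[Proposition 3.2]{AN} that is uniform in the nodes and in $\lambda$. Upper bounds like item (2) are known \cite[Theorem 2.1]{BBL}. The use of a M\"obius transform of $\lambda^\alpha\mathcal R_Z$ is in the spirit of \cite{St}.

\begin{proposition}\label{p1}
There is $C_\alpha\ge1$, depending only on $\alpha$, such that for all $h$, $Z$ and $\lambda>0$:
\begin{enumerate}
\item $|r_Z(\lambda)|\ge C_\alpha^{-1}w(\lambda)|B_Z(\lambda)|$;
\item $|r_Z(\lambda)|\le C_\alpha w(\lambda)|B_Z(\lambda)|$ if $|B_Z(\lambda)|\le C_\alpha^{-1}$;
\item if $|B_Z|\le1/T$ on $[e^{-T}\lambda,e^T\lambda]$, then
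\[
|r_Z(\lambda)|=(1+o(1))\,2\sin(\alpha\pi)\,w(\lambda)|B_Z(\lambda)|
\]
as $T\to+\infty$, uniformly in $h$, $Z$ and $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=\lambda^\alpha\mathcal R_Z$, $\zeta=e^{2\pi i\alpha}$ and $\theta=\pi\min\{\alpha,1-\alpha\}$. We regard $u$ and $B_Z$ as meromorphic functions of $z=\ln\lambda$. By (\ref{R}), $\arg\mathcal R_Z$ lies between $0$ and $-\Im z$ when $|\Im z|<\pi$. Hence $u$ maps the strip $-\theta<\Im z<\pi$ into the half-plane $-(1-\alpha)\pi\le\arg u\le\alpha\pi$. It maps the line $\Im z=\pi$ into the boundary of this half-plane, which is the perpendicular bisector of $1$ and $\zeta$.

Consequently $A=\arg\frac{u-\zeta}{1-\zeta}$ is harmonic in the strip, with $|A|<\pi$. Moreover
\[
G=\frac{u-1}{(u-\zeta)B_Z}
\]
is analytic and zero-free for $-\theta<\Im z\le\pi$, has modulus one on $\Im z=\pi$, and tends to $1/\zeta$ as $\Re z\to\pm\infty$. On $\mathbb R$ the quotient $(u-1)/B_Z$ is real and does not vanish. We may therefore add an imaginary constant to $\ln G$ so as to obtain a bounded analytic function $\Psi$ with
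\[
\Im\Psi=-A\ \text{ on }\mathbb R,\qquad\Re\Psi=0\ \text{ on }\Im z=\pi .
\]
Extend $\Psi$ by the reflection $\Psi(\bar z+2\pi i)=-\overline{\Psi(z)}$. The maximum principle gives $|\Im\Psi|\le\pi$ for $0\le\Im z\le2\pi$. The harmonic function $\Im\Psi+A$ vanishes on $\mathbb R$, so it is odd in $\Im z$. This gives $|\Im\Psi|\le3\pi$ for $-\theta<\Im z<2\pi+\theta$. By the interior gradient estimate and the condition on $\Im z=\pi$, we conclude that $|\Psi|$ is bounded on $-\theta/2\le\Im z\le2\pi+\theta/2$ by a constant depending only on $\alpha$.

For $\lambda>0$ and $y=h\lambda^\alpha$ we have $u>0$ and
\begin{equation}\label{rz}
|1-u|=|u-\zeta|\,e^{\Re\Psi}|B_Z|,\qquad r_Z=w\,(1-u)\,\frac{1+y}{u+y}.
\end{equation}
Now $(1+u)\sin(\alpha\pi)\le|u-\zeta|\le1+u$, and the last fraction in (\ref{rz}) lies between $1$ and $1/u$. Item (1) follows. If $|B_Z|$ is small enough, then $1/2\le u\le2$, and item (2) follows.

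For item (3), take any sequence of admissible data with $T\to+\infty$, and translate $z$ so that the given point is $z=0$. Then $u\to1$ and $A\to0$ locally uniformly on $\mathbb R$. Any normal limit of the functions $\Psi$ is bounded and is real on the lines $\Im z=0$ and $\Im z=2\pi$. It is therefore a real constant, and this constant is zero because of the condition on $\Im z=\pi$. So $\Psi(0)\to0$, and (\ref{rz}) with $|1-\zeta|=2\sin(\alpha\pi)$ gives the claim.
\end{proof}

A competitor in (\ref{Ek}) may have complex coefficients, or poles in the gaps of $\Sigma$, so the argument of de la Vall\'ee Poussin does not apply. We use instead a matrix argument, akin to Ruttan's optimality criterion \cite{Ru}.

\begin{proposition}\label{p2}
Suppose that, for some $Z$, the values of $r_Z$ at $2k+3$ increasing points of $\Sigma$ alternate in sign and have modulus at least $\varepsilon$. Then $E_k\ge\varepsilon$.
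\end{proposition}

\begin{proof}
Among these points select $s_0<t_0<\dots<s_k<t_k$ with $r_Z(s_i)\ge\varepsilon$ and $r_Z(t_i)\le-\varepsilon$. Let $D=\operatorname{diag}(s_i)$. By interlacing, there is a real vector $v$ such that $H=D+vv^T$ has eigenvalues $t_i$. Since $\mathcal S_Z$ has the form (\ref{R}), $\mathcal S_Z(D)\ge\mathcal S_Z(H)$. Hence
\[
f(D)-f(H)\ge r_Z(D)-r_Z(H)\ge2\varepsilon I .
\]
Let $\mathcal S=p_k/q_k$ be as in (\ref{Ek}), and write $p_k(x)q_k(y)-q_k(x)p_k(y)=(x-y)\sum_{i,j<k}b_{ij}x^iy^j$. Then
\[
q_k(D)\bigl(\mathcal S(D)-\mathcal S(H)\bigr)q_k(H)=-\sum_{i,j=0}^{k-1}b_{ij}D^ivv^TH^j
\]
has rank at most $k$. So $\mathcal S(D)-\mathcal S(H)$ annihilates a unit vector of $\mathbb C^{k+1}$. Testing on this vector we find
$2\varepsilon\le\|(f-\mathcal S)(D)\|_2+\|(f-\mathcal S)(H)\|_2\le2\sup_\Sigma|f-\mathcal S|$.
\end{proof}

\section{Error analysis}\label{sec3}

In this section $\Sigma$ is any closed subset of $[c,+\infty)$. We call a finite set $Z\subset\Sigma$ \emph{balanced at level $\varepsilon$} if
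\begin{equation}\label{bal}
w(\lambda)|B_Z(\lambda)|\le\varepsilon\le w(\tau)|B_{Z\setminus\{\tau\}}(\tau)|\qquad(\lambda\in\Sigma,\ \tau\in Z).
\end{equation}
In the variables $x=\ln\lambda$ and $x_i=\ln\tau_i$ we have $|B_Z|=e^{-U_Z}$, where
\[
U_Z(x)=\sum_ig(x-x_i),\qquad g(x)=\ln\coth\frac{|x|}4=2\sum_{m\text{ odd}}\frac{e^{-m|x|/2}}m .
\]
The kernel $g$ is positive and decreases with $|x|$. Its Fourier transform is $\pi\tanh(\pi\xi)/\xi$, and in particular $\int g=\pi^2$. For $\ell>0$ define
\begin{equation}\label{Om}
J_\ell(Z)=\sum_i\bigl(\ell+\ln w(\tau_i)\bigr)-\sum_{i<j}g(x_i-x_j),\qquad\Omega(\ell)=\sup_{Z}J_\ell(Z),
\end{equation}
where $Z$ runs over all finite subsets of $\Sigma$, the empty one included. This is a weighted Fekete problem, as in \cite{Ba}, except that the number of points is free.

\begin{proposition}\label{p3}
The supremum in (\ref{Om}) is attained, and every maximizer is balanced at level $e^{-\ell}$.
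\end{proposition}

\begin{proof}
Points with $w<e^{-\ell}$ can be discarded. The others lie in a compact set, on which $g(x_i-x_j)\ge g_0>0$. For $n$ such points $J_\ell\le n\ell-g_0n(n-1)/2$, so only boundedly many points matter. Upper semicontinuity then gives a maximizer. The two inequalities (\ref{bal}) say that $J_\ell$ does not increase when one point is added or removed.
\end{proof}

\begin{theorem}\label{thA}
Let $Z\subset\Sigma$ be balanced at level $\varepsilon$ and have $n$ points. Then
\[
E_k\le4C_\alpha\varepsilon\quad\text{if }2k\ge n+2,\qquad\qquad
E_k\ge\frac{\varepsilon}{(2k+3)C_\alpha}\quad\text{if }2k\le n-3 .
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume that $C_\alpha\varepsilon<1/4$. Let $\lambda_-<\lambda_+$ be the solutions of $w=C_\alpha\varepsilon$. Enlarge $Z$ to a collection $Z'$ of $2k$ nodes that contains both. On $\Sigma\cap[\lambda_-,\lambda_+]$ we have $|B_{Z'}|\le\varepsilon/w\le C_\alpha^{-1}$, so $|r_{Z'}|\le C_\alpha\varepsilon$ by Proposition \ref{p1}(2). For $\lambda>\lambda_+$ both $f$ and $\mathcal S_{Z'}$ lie in $(0,f(\lambda_+))$, and for $\lambda<\lambda_-$ both lie in $(f(\lambda_-),1)$. These two intervals have length at most $2C_\alpha\varepsilon$.

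For the lower bound take $Y=\{\tau_1<\dots<\tau_{2k+3}\}\subseteq Z$. The right-hand inequality in (\ref{bal}) persists for $Y$. Hence the function
\[
\sum_i\frac{(-1)^i\,B_{Y\setminus\{\tau_i\}}(\lambda)}{w(\tau_i)B_{Y\setminus\{\tau_i\}}(\tau_i)}
\]
is analytic and bounded by $(2k+3)/\varepsilon$ in $\mathbb C\setminus(-\infty,0]$. It equals $(-1)^i/w(\tau_i)$ at $\tau_i$.

By Pick's theorem \cite[Chapter I.2]{Ga}, the analytic interpolant of these data with the least supremum norm $m$ is unique, and it is $m$ times a Blaschke product of degree at most $2k+2$. By uniqueness it is real on $(0,+\infty)$, where it changes sign $2k+2$ times. So it equals $\pm mB_{Z'}$, with $Z'$ interlacing $Y$. Thus $r_{Z'}$ alternates on $Y$, and $w|B_{Z'}|=1/m\ge\varepsilon/(2k+3)$ there. Propositions \ref{p1}(1) and \ref{p2} complete the proof.
\end{proof}

\begin{proposition}\label{p4}
If $\Omega(\ell)/\ell^3\to1/(6\alpha\Theta)$ as $\ell\to+\infty$, with $0<\Theta\le+\infty$, then $k^{-1/2}\ln(1/E_k)\to2\sqrt{\alpha\Theta}$.
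\end{proposition}

\begin{proof}
If a maximizer of $J_\ell$ has $n(\ell)$ points, then $\Omega(\ell')\ge\Omega(\ell)+(\ell'-\ell)n(\ell)$ for all $\ell'$. Taking $\ell'=(1\pm\eta)\ell$ and letting $\eta\to0$, we get $n(\ell)/\ell^2\to1/(2\alpha\Theta)$. Now apply Theorem \ref{thA} with $\varepsilon=e^{-t\sqrt k}$. The upper bound holds for large $k$ if $t<2\sqrt{\alpha\Theta}$, and the lower bound holds if $t>2\sqrt{\alpha\Theta}$.
\end{proof}

On $\Sigma$ we have $\ln w=-\alpha x+O(1)$. Replacing $\ln w(\tau_i)$ by $-\alpha x_i$ in (\ref{Om}) therefore gives a quantity lying between $\Omega(\ell-C)$ and $\Omega(\ell+C)$. This does not affect the hypothesis of Proposition \ref{p4}, and we make the replacement whenever we estimate $\Omega$.

\section{The case of spectra with gaps}\label{sec4}

Let $P>0$, and let $F$ be a nonempty relatively closed subset of $(0,+\infty)$ with $e^PF=F$. We wrap $F$ around the unit circle by setting $K=\{\lambda^{2\pi i/P}:\lambda\in F\}$. Poisson summation gives
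\begin{equation}\label{gP}
g_P(x):=\sum_{r\in\mathbb Z}g(x+rP)=\frac{\pi^2}P+\sum_{m\ge1}\frac{\tanh(2\pi^2m/P)}m\cos\frac{2\pi mx}P .
\end{equation}
This kernel differs from $-\ln|1-e^{2\pi ix/P}|$ by an absolutely convergent series. The logarithmic energy of a probability measure $\nu$ on the circle, with Fourier coefficients $\hat\nu_m$, is $\sum_{m\ge1}|\hat\nu_m|^2/m$. So we may define
\begin{equation}\label{Theta}
\Theta(F)=\inf_\nu P\iint g_P(x-y)\,d\nu\,d\nu=\pi^2+P\inf_\nu\sum_{m\ge1}\frac{\tanh(2\pi^2m/P)}m|\hat\nu_m|^2,
\end{equation}
where $\nu$ runs over the probability measures on $K$, identified with $\ln F\cap[0,P)$. In terms of the logarithmic capacity \cite{La},
\begin{equation}\label{cap}
\tanh\Bigl(\frac{2\pi^2}P\Bigr)\,P\ln\frac1{\capa K}\le\Theta(F)-\pi^2\le P\ln\frac1{\capa K}.
\end{equation}
Hence $\Theta(F)=\pi^2$ if $F=(0,+\infty)$, and $\Theta(F)>\pi^2$ otherwise. For $e^P\le5$ the hyperbolic tangent in (\ref{cap}) exceeds $1-10^{-10}$.

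\begin{proposition}\label{p5}
Let $\Sigma\subseteq F$ and $0<\Theta'<\Theta(F)$. There is $T>0$ such that
\[
\Omega(\ell)\le T\sum_{0\le r\le\ell/(\alpha T)}\ \max_{0\le\rho\le N_r/T}\Bigl(\rho\,(\ell-\alpha rT)-\tfrac12\Theta'\rho^2\Bigr)+O(\ell^2),
\]
where $N_r\le+\infty$ is the number of points of $\ln\Sigma$ in the block $[rT,(r+1)T)$.
\end{proposition}

\begin{proof}
Let $T=m^2P$ and $T'=T+mP$, with $m$ a large integer. On $[-T,T]$ we have $g\ge g_{T'}-O(e^{-mP/2})$. Let $\sigma$ be a probability measure on $\ln F\cap[0,T]$. Expand its $g_{T'}$-energy as in (\ref{Theta}), and keep only the frequencies divisible by $T'/P$. This gives $T'\iint g_{T'}\,d\sigma\,d\sigma\ge\Theta(F)$. For $m$ large, therefore, $\inf_\sigma\iint g\,d\sigma\,d\sigma>\Theta'/T$.

It follows that there is $n_0$ such that any $n\ge n_0$ points of $\ln F\cap[0,T]$ satisfy
\[
\sum_{i<j}g(x_i-x_j)\ge\frac{\Theta'n^2}{2T}.
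\]
Otherwise a weak limit of normalized counting measures would have energy at most $\Theta'/T$, as one sees by truncating $g$. By periodicity the same inequality holds in every block.

In (\ref{Om}) we discard the points with $x_i>\ell/\alpha$ and drop the interactions between different blocks. The blocks with fewer than $n_0$ points, and the finitely many blocks with $r<0$, contribute $O(\ell^2)$. For the others we use the last inequality and put $\rho=n/T$.
\end{proof}

\begin{theorem}\label{thB}
If $\Sigma\subseteq F$, then $\liminf k^{-1/2}\ln(1/E_k)\ge2\sqrt{\alpha\Theta(F)}$. Suppose in addition that, for some $C,\delta>0$,
\begin{equation}\label{dense}
\operatorname{dist}(\lambda,\Sigma)\le C\lambda^{1-\delta}\quad\text{for all but countably many }\lambda\in F\cap[c,+\infty).
\end{equation}
Then
\[
\lim_{k\to\infty}k^{-1/2}\ln(1/E_k)=2\sqrt{\alpha\Theta(F)} .
\]
\end{theorem}

\begin{proof}
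The first assertion follows from the second, applied to the larger set $F\cap[c,+\infty)$. So assume (\ref{dense}). Ignoring the constraint $\rho\le N_r/T$ in Proposition \ref{p5}, we get $\limsup\Omega(\ell)/\ell^3\le1/(6\alpha\Theta(F))$. By Proposition \ref{p4} it remains to prove the opposite inequality when $\Theta(F)<+\infty$.

Take $\nu$ as in (\ref{Theta}) with $W=\iint g_P\,d\nu\,d\nu<+\infty$. It has no atoms. Fix a small $\eta>0$. For each integer $r$ with $\eta\ell\le rP\le\ell/\alpha$, draw $n_r=\lfloor(\ell-\alpha rP)/W\rfloor$ points from $\nu$ translated by $rP$, all draws being independent. The numbers $I_r=\iint g(x-y+rP)\,d\nu\,d\nu$ add up to $W$. So the expected value of $\sum_{i<j}g(x_i-x_j)$ is at most
\begin{equation}\label{exp}
\tfrac12\sum_{r,r'}n_rn_{r'}I_{r-r'}\le\tfrac12W\sum_rn_r^2 .
\end{equation}
The expected value of $J_\ell$ is then at least $(1-\alpha\eta)^3\ell^3/(6\alpha PW)-O(\ell^2)$.

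By (\ref{dense}), almost surely each point is within $d=C'e^{-\delta\eta\ell}$ of $\ln\Sigma$. Call a pair close if its distance is less than $\sqrt d$. The computation (\ref{exp}) and dominated convergence show that the close pairs have expected energy $o(\ell^3)$. Each of them has energy at least $g(\sqrt d)\sim\delta\eta\ell/2$, so their expected number is $o(\ell^2)$.

Delete all the points that belong to close pairs. Each deletion lowers $J_\ell$ by at most $\ell$. Then move each remaining point to a nearest point of $\ln\Sigma$. The points stay distinct and, since $|g'(x)|\le1/|x|$, the value of $J_\ell$ changes by $O(\ell^4\sqrt d)$. Hence $\liminf\Omega(\ell)/\ell^3\ge(1-\alpha\eta)^3/(6\alpha PW)$. Finally let $\eta\to0$ and $PW\to\Theta(F)$.
\end{proof}

Relative gaps that tend to zero can also change the exponent. The next theorem locates the threshold at gaps of order $1/\ln\mu_j$.

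\begin{theorem}\label{thC}
Let $\Sigma=\{\mu_1<\mu_2<\cdots\}$, with $\xi_j=\ln\mu_j\to+\infty$ and $\xi_{j+1}\sim\xi_j$. If $\xi_j(\xi_{j+1}-\xi_j)\to s\in[0,+\infty]$, then
\[
\ln^2E_k\sim4\pi^2\alpha k+\alpha^2\ln^2\mu_{2k}.
\]
\end{theorem}

\begin{proof}
Since $\xi_{j+1}^2-\xi_j^2\to2s$, we have $\xi_{2k}^2/k\to4s$. Let $\Delta_j$ be the distance from $\xi_j$ to its nearest neighbor. The monotonicity of $g$ gives
\begin{equation}\label{riem}
\sum_{j\ne i}\Delta_j\,g(\xi_i-\xi_j)\le\int g=\pi^2\qquad\text{for every }i.
\end{equation}

Suppose first that $0<s<+\infty$, and put
\[
\Omega_0(\ell)=\int_0^{\ell/\alpha}\max_{0\le\rho\le x/s}\Bigl(\rho\,(\ell-\alpha x)-\tfrac12\pi^2\rho^2\Bigr)dx .
\]
In Proposition \ref{p5}, with $F=(0,+\infty)$, we have $N_r/T\sim rT/s$. Letting $\Theta'\to\pi^2$ gives $\Omega\le(1+o(1))\Omega_0$. Conversely, select each $\xi_j\le\ell/\alpha$ independently, with probability $\rho_j\Delta_j\le1$. By (\ref{riem}) and $2\rho_i\rho_j\le\rho_i^2+\rho_j^2$, the expected value of $J_\ell$ is at least
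\[
\sum_j\Delta_j\Bigl(\rho_j(\ell-\alpha\xi_j)-\tfrac12\pi^2\rho_j^2\Bigr).
\]
Since $\Delta_j\sim\xi_{j+1}-\xi_j\sim s/\xi_j$, the best choice of the $\rho_j$ makes this sum asymptotic to $\Omega_0(\ell)$. Now
\[
\Omega_0'(\ell)=\int_0^{\ell/\alpha}\min\Bigl\{\frac xs,\frac{\ell-\alpha x}{\pi^2}\Bigr\}dx=\frac{\ell^2}{2\alpha(\pi^2+\alpha s)} .
\]
So Proposition \ref{p4} applies with $\Theta=\pi^2+\alpha s$, which is the claim.

If $s=0$, then for every $s'>0$ there is a subsequence satisfying the hypothesis with limit $s'$: after a term $\xi>0$, take the first one beyond $\xi+s'/\xi$. This bounds $E_k$ from below, and (\ref{stahl}) bounds it from above.

If $s=+\infty$, then $\max\{1/\Delta_j:\xi_j\le2\ell/\alpha\}=o(\ell)$. A set $Z$ balanced at level $e^{-\ell}$ contains no point with $\alpha\xi_j>\ell+O(1)$. So (\ref{riem}) gives $U_Z(\xi_i)=o(\ell)$, uniformly for $\mu_i\notin Z$. By (\ref{bal}), for fixed $\eta>0$ and large $\ell$, the set $Z$ must contain every point with $\alpha\xi_i\le(1-\eta)\ell$. Theorem \ref{thA}, used with $\ell=(1-\eta)\alpha\xi_{2k-2}$ and with $\ell=\alpha\xi_{2k+3}/(1-\eta)$, now yields $\ln(1/E_k)\sim\alpha\xi_{2k}$.
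\end{proof}

\section{The case of Weyl-type spectra}\label{sec5}

Here $\Sigma=\{\mu_1\le\mu_2\le\cdots\}$, and $a,p>0$ are given. The upper bound will use only
\begin{equation}\label{W1}
\liminf_{j\to\infty}\mu_j/j^p\ge a .
\end{equation}
For the lower bound we assume that, for some $0<\delta\le1$ and $c_0,\kappa>0$,
\begin{equation}\label{W2}
\mu_j=aj^p\bigl(1+O(j^{-\delta})\bigr),\qquad\mu_{j+1}-\mu_j\ge c_0j^{-\kappa}.
\end{equation}
Theorem \ref{thA} loses a factor of order $k$, so we now construct the nodes explicitly. For a large parameter $\ell$ set
\[
\beta=\frac{\Gamma(1/p)}{\pi^{3/2}\,\Gamma(1/p+1/2)},\quad b=a(\beta\ell)^p,\quad X=\frac\ell\alpha,\quad T=\ln^2\ell,\quad
\varepsilon_\ell=\frac{4\sin(\alpha\pi)}{h\,b^\alpha}e^{-\ell}.
\]
In this section the logarithmic variable is $x=\ln(\lambda/b)$, and $\xi_j=\ln(\mu_j/b)$. Let $\varphi(x)=\pi^{-2}(1-e^{-x})^{-1/2}$ for $x>0$, and $\varphi=0$ otherwise. Define
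\[
\rho_0(x)=\frac1p\int_0^\infty\varphi(x+t)e^{-t/p}dt,\qquad
\rho(x)=\ell\rho_0(x)-\frac\alpha{\pi^2}\max\{x,0\}\quad(x<X),
\]
and $\rho=0$ for $x\ge X$. The first term solves a constrained equilibrium problem \cite{Ra} by superposing equilibrium densities, as in \cite{BR}. The second is the linear taper discussed in \cite{TNW}.

\begin{proposition}\label{p6}
We have $g*\rho_0\le1$, and $\rho_0=\pi^{-2}+O(e^{-x})$ as $x\to+\infty$. Moreover:
\begin{enumerate}
\item $0<\rho(x)\le\frac{\beta\ell}p\min\{1,e^{x/p}\}$ for $x<X$, with equality for $x\le0$;
\item on $[T,X)$, $\rho(x)=\alpha\pi^{-2}(X-x)+o(1)$ and $\rho'=O(1)$;
\item on $[0,X]$, $g*\rho(x)=\ell-\alpha x+O(e^{-x/2}+e^{-(X-x)/2})$;
\item $M:=\int\rho=\dfrac{\ell^2}{2\pi^2\alpha}+\dfrac{(p+\ln4)\ell}{\pi^2}+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y=e^{x/2}$ and substitute $e^{-t}=\sin^2\theta$. Then
\[
\int g(x-t)\varphi(t)\,dt=\frac2{\pi^2}\int_0^{\pi/2}\ln\left|\frac{1+y\sin\theta}{1-y\sin\theta}\right|\frac{d\theta}{\sin\theta}=\frac2\pi\arcsin\min\{y,1\}.
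\]
For $y<1$ this follows by differentiation in $y$. For $y\ge1$ one continues analytically through the upper half-plane and takes real parts. Thus $g*\rho_0\le1$, with equality on $[0,+\infty)$.

For $x\le0$ the Beta integral gives $\rho_0=\beta e^{x/p}/p$. For $x\ge0$ the function $\rho_0$ decreases to $\pi^{-2}$, and both $\rho_0-\pi^{-2}$ and $\rho_0'$ are $O(e^{-x})$ at infinity. This proves (1) and (2).

The difference $\rho-(\ell\rho_0-\alpha x/\pi^2)$ vanishes on $[0,X)$. It is $O(|x|)$ to the left of this interval and $O(1+x-X)$ to the right. Since the convolution of $g$ with $x$ is $\pi^2x$, we obtain (3). Finally $\int_0^X\varphi=\pi^{-2}(X+\ln4+O(e^{-X}))$. Hence $\int_{-\infty}^X\rho_0=\pi^{-2}(X+p+\ln4+O(e^{-X}))$, which gives (4).
\end{proof}

For an integrable density $\varrho\ge0$ with primitive $\Phi(x)=\int_{-\infty}^x\varrho$, we call \emph{quantiles} the first points $y_i$ at which $\Phi(y_i)=i-\frac12$.

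\begin{proposition}\label{p7}
Let $0\le\varrho\le C\ell$, and let $Z$ have logarithmic nodes $x_i$.
\begin{enumerate}
\item Suppose that $|\#\{i:x_i\le x\}-\Phi(x)|\le D$ for all $x$, with $D\ge1$, and let $0<d\le1/\ell$. Then $U_Z\ge g*\varrho-O(D\ln\frac1d)$ everywhere, and $U_Z\le g*\varrho+O(D\ln\frac1d)$ at distance at least $d$ from the nodes.
\item Suppose that the nodes are the quantiles. If on $[x-R,x+R]$, with $R\ge1$, we have $\varrho\ge m\ge1$ and $\ln\varrho$ is $1$-Lipschitz, then
\[
U_Z(x)=g*\varrho(x)-\ln|2\cos\pi\Phi(x)|+O(m^{-1/2}+e^{-R/2}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The truncated kernel $\min\{g,g(d)\}$ has total variation $O(\ln\frac1d)$, and it differs from $g$ by $O(d)$ in $L^1$. Integration by parts gives (1).

For (2) we may assume that $x$ is not a node. Let $\chi(v)=\lfloor v+\frac12\rfloor-v$. Integrating by parts,
\[
U_Z(x)-g*\varrho(x)=\mathrm{p.v.}\!\int\frac{\chi(\Phi(t))}{2\sinh((t-x)/2)}\,dt .
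\]
The range $|t-x|>R$ contributes $O(e^{-R/2})$. On $m^{-1/2}\le|t-x|\le R$, the function $1/(\varrho(t)\sinh((t-x)/2))$ has supremum and variation $O(m^{-1/2})$, while $\varrho\,\chi(\Phi)$ has a bounded primitive. So this range contributes $O(m^{-1/2})$.

On $|t-x|<m^{-1/2}$ the kernel equals $\varrho(t)/(\Phi(t)-\Phi(x))+O(1)$. We substitute $v=\Phi(t)-\Phi(x)$, whose range contains $(-m^{1/2},m^{1/2})$. Up to $O(m^{-1/2})$, this part equals
\[
\mathrm{p.v.}\!\int_{\mathbb R}\frac{\chi(\Phi(x)+v)}v\,dv=\sum_{n\ge1}\frac{(-1)^n\cos(2\pi n\Phi(x))}n=-\ln|2\cos\pi\Phi(x)| .\qedhere
\]
\end{proof}

\begin{proposition}\label{p8}
Assume (\ref{W1}). There is $n_+=M+o(\ell)$ such that $E_k\le(1+o(1))\varepsilon_\ell$ whenever $2k\ge n_+$.
\end{proposition}

\begin{proof}
Start from the quantiles of $\rho$. Those in $(-\infty,0]$, say $y_1,\dots,y_J$, satisfy $be^{y_j}=a(j-\frac12)^p$. By (\ref{W1}) there is $m=o(\ell)$ with $\mu_{j+m}\ge aj^p$ for $j\le J+1$. Replace $y_1,\dots,y_J$ by the points $\min\{\xi_j,0\}$, $j\le J+m$. Every eigenvalue below $b$ is now a node. Since $y_j\le\min\{\xi_{j+m},0\}$, the potential on $[0,+\infty)$ has not decreased.

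Next add $\lceil T\rceil$ nodes at each integer of $[0,2T+1]\cup[X-T-1,X+T+1]$. This makes $n_+=M+o(\ell)$ nodes. Complete them arbitrarily to a collection $Z$ of $2k$ nodes. We have to bound $r_Z$ for $x\ge0$, where $w\le h^{-1}b^{-\alpha}e^{-\alpha x}$.

Let $2T\le x\le X-T$. Propositions \ref{p6} and \ref{p7}(2), with $R=T/2$, give $U_Z(x)\ge\ell-\alpha x-\ln2-o(1)$. By Proposition \ref{p7}(1), $U_Z\ge\alpha T/2-O(\ln\ell)$ on $[x-T/2,x+T/2]$. So Proposition \ref{p1}(3) applies and gives $|r_Z|\le(1+o(1))\varepsilon_\ell$.

Let $x\in[0,2T]\cup[X-T,X+T]$. Since $g(1/2)>2$, the added nodes contribute at least $2T$. By Proposition \ref{p7}(1), $U_Z(x)\ge\max\{\ell-\alpha x,0\}+T$ for large $\ell$. Proposition \ref{p1}(2) then gives $r_Z=o(\varepsilon_\ell)$.

Finally, $f$ and $\mathcal S_Z$ are positive and decreasing, and they agree at a node in $[X+T-1,X+T]$. Their common value there is $o(\varepsilon_\ell)$, which settles the range $x>X+T$.
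\end{proof}

\begin{proposition}\label{p9}
Assume (\ref{W2}). There is $n_-=M-o(\ell)$ such that $E_k\ge(1-o(1))\varepsilon_\ell$ whenever $2k+3\le n_-$.
\end{proposition}

\begin{proof}
Let $\varrho(x)=\rho(x)\bigl(1-T^{-2}\min\{1,e^{2T-x}\}\bigr)$, with primitive $\Phi$ and quantiles $y_i$. The number of quantiles not exceeding $X-T$ is $n_-=M-O(\ell/T)-O(T^2)$.

\emph{The nodes.} For $y_i\le T$ put
\[
j_i=\lceil\beta\ell e^{y_i/p}\rceil,\qquad x_i=\tfrac12(\xi_{j_i}+\xi_{j_i+1}).
\]
For $y_i>T$ put $x_i=y_i$. If the number of nodes is odd, add one at $X$. Call the result $Z$.

By Proposition \ref{p6}(1), consecutive values of $\beta\ell e^{y_i/p}$ differ by at least $1$, and the first is at least $1/2$. So the indices $j_i$ increase strictly. By (\ref{W2}), $x_i-y_i=O(j_i^{-\delta})$. Near $T$ this displacement is $o(1/\ell)$, whereas the spacing of the quantiles is at least a constant times $1/\ell$. Hence the $x_i$ increase strictly. Between $x_i$ and $y_i$ we have $\varrho=O(\min\{\ell,j_i\})$, so $\Phi(x_i)-\Phi(y_i)=O(\ell^{1-\delta})$. Thus Proposition \ref{p7}(1) applies with $D=O(\ell^{1-\delta})$.

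\emph{The test points.} For each $i\le n_-$ we choose a point $t_i\in(x_{i-1},x_i)$ among the $\xi_j$, where $x_0=-\infty$. If $y_i\le T$ we take $t_i=\xi_{j_i}$. Beyond $T-1$ the gaps between the $\xi_j$ are $O(e^{-\delta T/p})=o(1/\ell)$. So for $y_i>T$ we can take $t_i$ with $\Phi(t_i)=i-1+o(1)$. By the separation in (\ref{W2}), every $t_i$ is at distance at least $d=e^{-CT}$ from the nodes, for a suitable $C$. The signs of $r_Z$ at the $t_i$ alternate.

\emph{The case $t_i\le2T$.} We have $\varrho\le\ell\rho_0\,(1-T^{-2}+T^{-2}\mathbf 1_{(2T,\infty)})$. On $(-\infty,2T]$ the convolution of $g$ with $\rho_0\mathbf 1_{(2T,\infty)}$ is at most $\frac12+o(1)$. Hence, for large $\ell$,
\[
U_Z(t_i)\le\ell-\bigl(\tfrac12-o(1)\bigr)\ell\,T^{-2}+O(\ell^{1-\delta}T)\le\ell-\tfrac13\ell\,T^{-2}.
\]
At $t_i$ the weight $w$ is at least a constant times $b^{-\alpha}e^{-2\alpha T}$. So Proposition \ref{p1}(1) gives $|r_Z|\ge\varepsilon_\ell$ there.

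\emph{The case $t_i>2T$.} On $[t_i-T/2,t_i+T/2]$, the $O(\ell T)$ displaced nodes and the possible node at $X$ change the potential of the quantiles by $o(1)$. Since $\varrho\le\rho$, Proposition \ref{p7}(2) gives $U_Z(t_i)\le\ell-\alpha t_i-\ln2+o(1)$. Since $\varrho\ge\rho/2$, Proposition \ref{p7}(1), applied to the quantiles, gives $U_Z\ge\alpha T/4-O(\ln\ell)$ on the whole interval. Also $w\sim h^{-1}b^{-\alpha}e^{-\alpha t_i}$ at $t_i$. By Proposition \ref{p1}(3), $|r_Z|\ge(1-o(1))\varepsilon_\ell$ there, uniformly in $i$.

The claim now follows from Proposition \ref{p2}.
\end{proof}

\begin{theorem}\label{thD}
With $c_k$ as in (\ref{ck}), let
\[
\mathcal E_k=\frac{4^{1+\alpha}\sin(\alpha\pi)}{h\,c_k^{\alpha}}\,e^{-2\pi\sqrt{\alpha k}} .
\]
If (\ref{W1}) holds, then $\limsup E_k/\mathcal E_k\le1$. If (\ref{W2}) holds, then $E_k\sim\mathcal E_k$.
\end{theorem}

\begin{proof}
Fix $\vartheta\ne0$ and take $\ell=2\pi\sqrt{\alpha k}-\alpha(p+\ln4)+\vartheta$. By Proposition \ref{p6}(4), $M=2k+\vartheta\ell/(\pi^2\alpha)+O(1)$. Since $be^{-p}\sim c_k$, we have $\varepsilon_\ell\sim e^{-\vartheta}\mathcal E_k$. For large $k$, Proposition \ref{p8} applies if $\vartheta<0$, and Proposition \ref{p9} applies if $\vartheta>0$. Let $\vartheta\to0$.
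\end{proof}

\section{Examples}\label{sec6}

\begin{example}
The test matrices of \cite{AN} come from the spectra $\mu_j=j^p$ and $\mu_j=\pi^2j^2$, both of which satisfy (\ref{W2}). The second belongs to $\mathcal Lu=-u''$ on $(0,1)$ with Dirichlet conditions. For this operator Theorem \ref{thD} reads
\[
E_k\sim\frac{4\sin(\alpha\pi)}h\left(\frac{e^2}{\pi^2\alpha k}\right)^{\alpha}e^{-2\pi\sqrt{\alpha k}} .
\]
\end{example}

\begin{example}
Let $\mathcal L$ be the Dirichlet Laplacian on a bounded open set $D\subset\mathbb R^n$. Weyl's law gives (\ref{W1}) with $p=2/n$ and $a=4\pi^2(v_n|D|)^{-2/n}$, where $v_n$ is the volume of the unit ball. Hence $E_k\le(1+o(1))\mathcal E_k$, a bound whose leading term involves $D$ only through its dimension and volume.

Asymptotic equality holds for a box whose inverse squared side lengths are algebraic and linearly independent over $\mathbb Q$. Indeed, counting lattice points gives the first condition in (\ref{W2}), and Liouville's inequality gives the second.
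\end{example}

\begin{example}
Let $\mathcal L$ be the standard Dirichlet Laplacian on the Sierpi\'nski gasket. For $t\in[0,5]$ put
\[
\phi_\pm(t)=\tfrac12\bigl(5\pm\sqrt{25-4t}\bigr),\qquad\psi(t)=\tfrac32\lim_{m\to\infty}5^m\phi_-^{\circ m}(t).
\]
The function $\psi$ is smooth and increasing, and $\psi\circ\phi_-=\psi/5$. Let $A_n(t)$ be the set of images of $t$ under compositions of $n$ maps $\phi_\pm$, and let $A=\bigcup_n\bigl(A_n(2)\cup A_n(3)\cup A_n(5)\bigr)$. By spectral decimation \cite{FS}, \cite[Chapter 3]{Sz}, every eigenvalue has the form $5^m\psi(t)$ with $t\in A$. Conversely, $5^m\psi(t)$ is an eigenvalue whenever $t\in A_n(5)$ and $m>n$.

Thus $\Sigma$ is contained in
\[
F=\bigcup_{m\in\mathbb Z}5^m\psi\bigl(\{2,3\}\cup\phi_+(\overline A)\bigr),
\]
and we take $P=\ln5$. The maps $\phi_\pm$ contract $[0,5]$ with ratio $5^{-1/2}$. So $\overline A$ differs from their attractor by a countable set, and each point of the attractor is within $5^{1-n/2}$ of $A_n(5)$. This gives (\ref{dense}) with $\delta=1/2$.

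Since $\psi(5)/\psi(\phi_+(5))=1.62\ldots<5^{1/3}$, the set $K$ lies, apart from two points, in an arc of length $2\pi/3$. Such an arc has capacity $1/2$. By (\ref{cap}), $\Theta(F)>\pi^2+1.11>\frac{10}9\pi^2$, and by Theorem \ref{thB}
\[
\lim_{k\to\infty}k^{-1/2}\ln(1/E_k)=2\sqrt{\alpha\Theta(F)}>2\pi\sqrt{10\alpha/9}.
\]
For all sufficiently small tolerances, the best approximant on this spectrum therefore needs fewer than nine tenths of the inversions needed on $[c,+\infty)$.
\end{example}

\section{Concluding remarks}

Replacing the spectrum by a half-line multiplies the least error by a factor asymptotic to $(c_k/c)^\alpha$ under (\ref{W2}), measured against (\ref{stahl}). For self-similar spectra with gaps it costs at least a fixed proportion of the inversions. The gains require some knowledge of the spectrum: the first $O(\sqrt k)$ eigenvalues in Proposition \ref{p8}, and only the set $F$ in Theorem \ref{thB}. No eigenvector is needed.

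Theorem \ref{thA} is not asymptotic and is uniform in $h$. Theorems \ref{thB}, \ref{thC} and \ref{thD} are asymptotic for fixed $h$, and we have not tested numerically how large $k$ must be for them to be accurate. Two questions remain open.

\begin{enumerate}
\item We do not know whether $E_k\sim\mathcal E_k$ for the Laplacian on a generic domain. Some separation is necessary, because $E_k$ does not see multiplicities.
\item For self-similar spectra we have determined only the exponent. The factor in front of $e^{-2\sqrt{\alpha\Theta k}}$ is unknown.
\end{enumerate}

\end{document}
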